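# ON SPLINE AND FRAMELET APPROXIMATION WITHOUT OVERSHOOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation in $L_p(\mathbb R^d)$ by tensor product splines of order $r\ge2$ under a local maximum principle: every value of the approximant must lie between the values that the target takes nearby. This excludes Gibbs-type overshoot. On uniform grids the constraint costs nothing in rate, for $1\le p<\infty$ and all smoothness up to $r$, even when the target is discontinuous or unbounded. For compactly supported targets, $1<p<\infty$ and Besov smoothness $\alpha<r$, the same holds for $n$-term approximation with dyadic B-splines, including on the critical embedding line. For compactly supported spline wavelets and framelets with finite reconstruction filters, the constraint is free above the critical line. For bounded functions on the line, it changes the worst-case rate to exactly $(n/\log n)^{-\alpha/d}$, whether the generators have one vanishing moment or many. The main tool is a new inequality: in discrete Besov norms, the overshoot of local polynomial approximants is dominated by their mean error and a coarse-scale term.

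## 1. Introduction

We ask whether a function can be compressed at the optimal rate without overshoot. The rates of unconstrained $n$-term approximation with wavelets and dyadic B-splines are governed by Besov spaces [6]. Gribonval and Nielsen [9] showed that twice oversampled spline framelets reach the same rates, even with a single vanishing moment. They suggested that such systems might therefore give approximants with less Gibbs phenomenon than wavelets. Here we forbid overshoot altogether and determine what this costs.

Linear methods face well-known obstructions. The Gibbs phenomenon for wavelet expansions was studied by Shim and Volkmer [19]. Han [10] proved that it occurs at every point for continuous compactly supported tight framelets on the line with at least two vanishing moments. A linear method that respects the range of every function is positive, so its order is at most two; see [10, 17].

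Nonlinear methods can do better. Restricted range approximation by univariate splines is treated by Beatson [1], Hu [12], and Hu, Kopotun and Yu [13]. Monotone and convex approximation with free knots is treated in [16]. In the uniform norm, a global range constraint at most doubles the error (Després [5], Kirby and Shapero [15]), and the limiters of Zhang and Shu [23] retain high order for smooth functions. To our knowledge, the general estimates of order above two all depend on uniform control of the local error, and hence on an embedding into the bounded functions. The spaces that govern $n$-term approximation in $L_p$, $p<\infty$, have no such embedding. Moreover, the local $L_p$ error does not control the overshoot (Example 2.2).

We show that it does control the overshoot once all scales are summed. The reason is geometric. Where a polynomial has no local minima along suitable coordinate slices, its sublevel sets are thick, so an undershoot forces errors on many finer cubes. The exceptional local minima lie on a set of small dimension, and their contribution decays from coarse to fine scales. These two mechanisms together cover every smoothness index.

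The paper is organized as follows. Section 2 introduces the spline and framelet systems, the maximum principle, and the standard facts that we use. In Section 3 we prove the inequality for the overshoot.

Section 4 contains the approximation theorems. We obtain the optimal rates on uniform grids for $1\le p<\infty$. For compactly supported targets and $1<p<\infty$, we obtain the optimal $n$-term rates with B-splines. For wavelets and framelets with finite reconstruction filters, we show that bounded functions on the critical line lose exactly a logarithmic factor in the number of terms, in the worst case.

Section 5 gives two complements and some open questions. Section 6 returns to compression.

## 2. Splines, framelets and the maximum principle

We fix $d\ge1$ and $r\ge2$. All functions are real valued. We write $|x|$ for the maximum norm, $B(x,\rho)$ for the closed cube $\{y:|y-x|\le\rho\}$, and $\Omega=[0,1]^d$. Gradients are measured in the dual norm. Constants depend only on $d$, $r$, the exponents and the generators under discussion. When an auxiliary integer $m$ has yet to be chosen, constants that depend on it are written $C_m$.

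**2.1. B-splines and framelets.** Let $\mathcal Q_j$ be the set of cubes $I=2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$. Such a cube has level $j(I)=j$, side $\ell(I)$ and center $x_I$. We put
$$L=2d+2r,\qquad I^*=B(x_I,L\ell(I)),\qquad 2I^*=B(x_I,2L\ell(I)).$$

Let $\phi$ be the tensor product cardinal B-spline of order $r$, supported on $[0,r]^d$. Write $\phi_I=\phi(2^j\cdot-k)$ and $\tilde I=\operatorname{supp}\phi_I$. The functions $\phi_I$, $I\in\mathcal Q_j$, form a nonnegative Lipschitz partition of unity. Let $V_j$ be the space of all sums $S=\sum_{I\in\mathcal Q_j}c_I(S)\phi_I$. Then $V_j\subset V_{j+1}$, and $V_j$ contains the space $\Pi$ of polynomials of total degree less than $r$. By local linear independence,
$$|c_I(S)|\le C_0\|S\|_{L_\infty(I)},\qquad S\in V_j,\ I\in\mathcal Q_j.\tag{2.1}$$

The **scaling system** $X(\phi)$ consists of all the $\phi_I$. For a finite set $\Psi\subset V_1$ of compactly supported functions with integral zero, we put
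$$X^+(\Psi)=\{\psi(2^j\cdot-k):\psi\in\Psi,\ j\in\mathbb Z,\ k\in\mathbb Z^d\}\cup\{\phi(\cdot-k):k\in\mathbb Z^d\}.$$
Without the shifts of $\phi$, no nonzero finite combination could be nonnegative.

We say that $\Psi$ has **finite reconstruction filters** if every $\phi(2\cdot-k)$ is a finite linear combination of integer shifts of $\phi$ and of the elements of $\Psi$. This holds for spline framelets built from the Unitary Extension Principle with polynomial masks [18], and for their twice oversampled versions. It also holds for the biorthogonal spline wavelets of [4] and their tensor products.

**2.2. Besov spaces and nonlinear approximation.** Let $\omega_r$ be the modulus of smoothness of order $r$. For $0<s\le r$ put
$$|f|_{B^s_q(L_u)}=\big\|(2^{js}\omega_r(f,2^{-j})_u)_{j\in\mathbb Z}\big\|_{\ell_q}.$$
For $s=r$, $q=\infty$ and $u\ge1$, this is bounded by a multiple of the Sobolev seminorm $|f|_{W^r_u}$. The **critical line** is given by
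$$1<p<\infty,\qquad 0<\alpha<r,\qquad 1/\tau=\alpha/d+1/p.\tag{2.2}$$
For these parameters, $B^\alpha$ denotes the space with quasi-norm $\|f\|_p+|f|_{B^\alpha_\tau(L_\tau)}$.

For a dictionary $\mathcal D$, let $\Sigma_n(\mathcal D)$ be the set of combinations of at most $n$ elements. Let $\sigma_n(f,\mathcal D)_p$ be the $L_p$ distance from $f$ to $\Sigma_n(\mathcal D)$. The Bernstein inequality
$$\|S\|_{B^\alpha}\le Cn^{\alpha/d}\|S\|_p,\qquad S\in\Sigma_n(X(\phi)),\tag{2.3}$$
holds under (2.2) if $d=1$ [9, Proposition 4.4] or if $\alpha<r-1$ [6, 14].

We also use a familiar estimate, as in Temlyakov [20]. For a finite set $\Gamma$ of dyadic cubes and $1\le p<\infty$,
$$\Big\|\sum_{I\in\Gamma}|I|^{-1/p}\chi_{2I^*}\Big\|_p\le C(\#\Gamma)^{1/p}.\tag{2.4}$$
Indeed, at each point the sum is bounded by a constant times its largest term.

**2.3. The maximum principle.** For locally integrable $f$, let $R_\rho(x)$ be the smallest closed interval containing $f(y)$ for almost every $y\in B(x,\rho)$. This interval may be unbounded.

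**Definition 2.1.** A continuous function $S$ is **$\rho$-admissible** for $f$ if $S(x)\in R_\rho(x)$ for every $x\in\mathbb R^d$. Given $\kappa\ge1$, we put
$$\sigma_n^\circ(f,\mathcal D)_p=\inf\{\|f-S\|_p:\ S\in\Sigma_n(\mathcal D)\text{ is }\kappa n^{-1/d}\text{-admissible for }f\}.$$

An admissible function respects every constant upper or lower bound on $f$. It is constant on any region where $f$ is constant, apart from a boundary layer of width $\rho$. If $S_n$ is $\rho_n$-admissible and $\rho_n\to0$, then at every point $x_0$,
$$\limsup_{n\to\infty,\ x\to x_0}S_n(x)\le\operatorname*{ess\,lim\,sup}_{x\to x_0}f(x),$$
and likewise from below. Thus there is no Gibbs overshoot at any jump.

**2.4. Local polynomial approximation.** Let $P_I\in\Pi$ be determined by $\int_{I^*}(f-P_I)P=0$ for all $P\in\Pi$. We define the **mean error** and the **overshoot** by
$$E(I)=\operatorname{avg}_{I^*}|f-P_I|,\qquad G(I)=\max_{x\in\bar I}\operatorname{dist}\big(P_I(x),R_{L\ell(I)}(x_I)\big).$$
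Equivalence of norms on $\Pi$ gives
$$\|P_I-P\|_{L_\infty(I^*)}+\ell(I)\|\nabla(P_I-P)\|_{L_\infty(I^*)}\le C\operatorname{avg}_{I^*}|f-P|,\qquad P\in\Pi.\tag{2.5}$$
In particular, if $j(J)=j(I)+m$ and $J^*\subset I^*$, then
$$\|P_J-P_I\|_{L_\infty(J^*)}+\ell(J)\|\nabla(P_J-P_I)\|_{L_\infty(J^*)}\le C_mE(I).\tag{2.6}$$

Sequences will be indexed by the cubes of level $j\ge0$. We write
$$\|F\|_{u,j}=\Big(\sum_{I\in\mathcal Q_j}|I|\,|F(I)|^u\Big)^{1/u},\qquad \|F\|_{b^s_{u,q}}=\big\|(2^{js}\|F\|_{u,j})_{j\ge0}\big\|_{\ell_q}.$$
If $s=d(1/u-1/p)$, then $\|F\|_{b^s_{u,u}}=\|(|I|^{1/p}F(I))\|_{\ell_u}$. The standard description of Besov spaces by local polynomial approximation [8], [21, §3.5] gives
$$\|E\|_{b^s_{u,q}}\le C|f|_{B^s_q(L_u)},\qquad 0<u<\infty,\quad 0<q\le\infty,\quad d(1/u-1)_+<s\le r.\tag{2.7}$$
For $u\ge1$ this is Whitney's theorem. For $u<1$ one also uses the local embedding into $L_1$.

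**Example 2.2.** Let $d=1$, $r\ge3$, $P(x)=x^2-\varepsilon^2$ and $f=\max(P,0)$. For $I=[0,1)$ we have $E(I)=O(\varepsilon^3)$, whereas $G(I)\asymp\varepsilon^2$. Also $\|f-P\|_p\asymp\varepsilon^{2+1/p}$, but every nonnegative $S\in V_0$ differs from $P$ by at least $\varepsilon^2$ at the origin. Hence $\|f-S\|_p\ge c\varepsilon^2$ for small $\varepsilon$ and $1\le p<\infty$. On a single scale, the constrained error is therefore not bounded by a multiple of the unconstrained one.

## 3. Estimating the overshoot of local polynomial approximants

We now show that the inequality which fails in Example 2.2 holds after summation over the scales. Put $\bar E(I)=E(I)+\operatorname{avg}_{I^*}|f|$ for $I\in\mathcal Q_0$, and $\bar E(I)=E(I)$ at positive levels.

**Theorem 3.1.** *Let $f$ be locally integrable and $0<q\le\infty$. The following estimates hold with constants independent of $f$.*

*(a) For $s>0$ and $0<u<\infty$,*
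$$\|G\|_{b^s_{u,q}}\le C\|\bar E\|_{b^s_{u,q}}.$$

*(b) For $0<\tau<p<\infty$, in the Lorentz space $\ell_{\tau,q}$,*
$$\|(|I|^{1/p}G(I))\|_{\ell_{\tau,q}}\le C\|(|I|^{1/p}\bar E(I))\|_{\ell_{\tau,q}}.$$

The proof uses two geometric lemmas, which are proved at the end of the section.

Given $P\in\Pi$, order the points of $\mathbb R^d$ lexicographically by $(P(x),x_1,\dots,x_d)$. Every nonempty compact set has a unique least point. For $A\subset\{1,\dots,d\}$, the **$A$-slice** through $x$ is $\{y:y_i=x_i\text{ for }i\in A\}$. We call $x$ an **$A$-pit** if it is the least point of some neighborhood of $x$ in this slice.

For $0\le k\le d$, let $Z_k(P)$ be the set of all $A$-pits with $\#A<k$. Note that $Z_0(P)=\emptyset$ and $Z_k(0)=\emptyset$.

**Lemma 3.2.** *Let $P\in\Pi$, $I\in\mathcal Q_j$ and $m\ge1$. At most $C2^{m(k-1)}$ cubes $J\in\mathcal Q_{j+m}$ satisfy $J\subset I$ and $J^*\cap Z_k(P)\ne\emptyset$. The constant depends only on $d$ and $r$.*

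**Lemma 3.3.** *Let $P\in\Pi$ and $m\ge1$, and suppose that $B(x,k2^{-j})\cap Z_k(P)=\emptyset$. Then the set*
$$\{y\in B(x,k2^{-j}):P(y)\le P(x)\}$$
*meets at least $(2^m/d)^k$ cubes of $\mathcal Q_{j+m}$.*

*Proof of Theorem 3.1.* Put $\mu(I)=\min_{\bar I}P_I$. Since we may replace $f$ by $-f$, it suffices to estimate
$$G_-(I)=\big(\operatorname{ess\,inf}_{I^*}f-\mu(I)\big)_+.$$
Fix $k\in\{0,\dots,d\}$ and $m\ge1$, to be chosen below. We measure the distance from $P_I$ to the polynomials without pits by
$$D(I)=\inf\big\{\ell(I)\|\nabla(P_I-P)\|_{L_\infty(I^*)}:\ P\in\Pi,\ Z_k(P)\cap I^*=\emptyset\big\}.$$
This is finite, since $P=0$ is allowed.

**Step 1: $D$ is controlled by coarser scales.** For $J\in\mathcal Q_j$, let $J^\uparrow$ be its ancestor of level $\max(j-m,0)$, and put $(T_0F)(J)=F(J^\uparrow)$. Define
$$(TF)(J)=\begin{cases}F(J^\uparrow),&\text{if }j\ge m\text{ and }J^*\cap Z_k(P_{J^\uparrow})\ne\emptyset,\\0,&\text{otherwise.}\end{cases}$$
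We claim that
$$D\le2^{-m}TD+C_mT_0\bar E.\tag{3.1}$$

Write $I=J^\uparrow$, so that $J^*\subset I^*$. If $j<m$, take $P=0$ and use (2.5). If $j\ge m$ and $J^*$ misses $Z_k(P_I)$, take $P=P_I$ and use (2.6). In the remaining case, every polynomial allowed for $D(I)$ is allowed for $D(J)$. Then (2.6) gives $D(J)\le2^{-m}D(I)+C_mE(I)$. This proves (3.1).

**Step 2: $G_-$ is controlled by finer scales.** Call $J$ a **successor** of $I$ if
$$j(J)=j(I)+m,\qquad J^*\subset I^*,\qquad \min_{\bar J}P_I\le\mu(I)+dD(I).$$
We show that every cube has at least $(2^m/d)^k$ successors.

Choose $x\in\bar I$ with $P_I(x)=\mu(I)$, and choose $P$ attaining the infimum $D(I)$ up to $\varepsilon>0$. Lemma 3.3 provides at least $(2^m/d)^k$ cubes $J$, each containing a point $y$ with $|y-x|\le d\ell(I)$ and $P(y)\le P(x)$. At these points,
$$P_I(y)\le\mu(I)+d(D(I)+\varepsilon).$$
Moreover $J^*\subset I^*$, because $d+\frac12+\frac12(L+\frac12)\le L$. There are only finitely many possible cubes $J$, so we can let $\varepsilon\to0$.

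Now let $I=I_0,I_1,\dots$ be any chain of successors. By (2.6),
$$\mu(I_{i+1})\le\mu(I_i)+dD(I_i)+C_mE(I_i).\tag{3.2}$$
Suppose that $\sum_iE(I_i)<\infty$, and put $w_i=\ell(I_i)\|\nabla P_{I_i}\|_{L_\infty(I_i^*)}$. By (2.6) again, $w_{i+1}\le2^{-m}w_i+C_mE(I_i)$, so $w_i\to0$. The functions $P_{I_i}$ and $f$ have the same mean on $I_i^*\subset I^*$. Therefore
$$\mu(I_i)\ge\operatorname{ess\,inf}_{I^*}f-2Lw_i.$$
Summing (3.2), we obtain
$$G_-(I)\le C_m\sum_{i\ge0}\big(D(I_i)+E(I_i)\big).\tag{3.3}$$
This also holds trivially when $\sum_iE(I_i)=\infty$.

**Step 3: a linear majorant.** Let $(UF)(I)$ be the average of $F$ over the successors of $I$, and let $0<\theta<1$. Raise (3.3) to the power $\theta$, and average over chains in which each successor is chosen uniformly at random. Raise (3.1) to the power $\theta$ and iterate it; at each cube the iteration terminates. We get
$$G_-^\theta\le C_m\mathcal K(\bar E^\theta),\qquad \mathcal K=\Big(\sum_{i\ge0}U^i\Big)\Big(\mathrm{Id}+\sum_{i\ge0}(2^{-m\theta}T)^iT_0\Big).\tag{3.4}$$
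The operators $T$ and $U$ depend on $f$, which is fixed. They are linear and positive, and the bounds below do not depend on $f$.

Let $v\ge1$. Lemma 3.2 gives
$$\|TF\|_{v,j+m}^v\le C2^{m(k-1-d)}\|F\|_{v,j}^v.$$
A cube is a successor of at most $(2L+1)^d$ cubes. Jensen's inequality and the count in Step 2 therefore give
$$\|UF\|_{v,j}^v\le C2^{m(d-k)}\|F\|_{v,j+m}^v.$$
Take $\theta<\min(1,u,q)$. On the Banach space $Y=b^{s\theta}_{u/\theta,q/\theta}$, the operator $T_0$ has norm at most $C_m$, and
$$\|2^{-m\theta}T\|\le C2^{m\theta(s-1-(d-k+1)/u)},\qquad \|U\|\le C2^{m\theta((d-k)/u-s)}.\tag{3.5}$$

**Step 4: choice of $k$ and $m$.** Let $k$ be the least nonnegative integer with $k>d-su$. Since $su>0$, we have $k\le d$. The second exponent in (3.5) is negative. If $k=0$, then $T=0$. If $k\ge1$, then $s\le(d-k+1)/u$, so the first exponent is negative too.

For large $m$, both norms in (3.5) are at most $1/2$, and $\mathcal K$ is bounded on $Y$. Since $\|F^\theta\|_Y=\|F\|_{b^s_{u,q}}^\theta$ for $F\ge0$, part (a) follows from (3.4).

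For (b), choose $k$ as above for $u=\tau$ and $s=d(1/\tau-1/p)$. The required inequalities are strict. They remain true for $s=d(1/u-1/p)$ and $u=\tau_0,\tau_1$, where $\tau_0<\tau<\tau_1$ are close to $\tau$. Take $\theta<\min(1,\tau_0)$ and one $m$ that works for both values.

After conjugation by the weight $|I|^{\theta/p}$, the operator $\mathcal K$ is bounded on $\ell_{\tau_0/\theta}$ and on $\ell_{\tau_1/\theta}$. By real interpolation [2, §5.3] it is bounded on $\ell_{\tau/\theta,q/\theta}$. Now (3.4) gives (b). $\square$

*Proof of Lemma 3.2.* Translations and positive dilations preserve the lexicographic order, so we may take $I=[0,1)^d$. We may also assume $k\ge1$.

The set of $A$-pits is defined by a first-order formula with the coefficients of $P$ as parameters. By the Tarski–Seidenberg theorem it is semialgebraic, with complexity bounded in terms of $d$ and $r$. In a fixed $A$-slice, each pit is the unique least point of a box whose free coordinates have rational endpoints. Thus each slice contains only countably many pits. The projection onto the coordinates in $A$ has fibers of dimension at most zero, so the set of $A$-pits has dimension at most $\#A\le k-1$.

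We use the following covering estimate [22, Chapter 5]. A semialgebraic subset of a fixed cube, of dimension at most $e$, can be covered by $C\delta^{-e}$ cubes of side $\delta\le1$. The constant depends only on the ambient cube and the complexity of the set.

Apply this to $Z_k(P)\cap I^*$ with $\delta=2^{-m}$. Each covering cube meets a bounded number of the sets $J^*$, and the lemma follows. $\square$

*Proof of Lemma 3.3.* Put $w=2^{-j-m}$. We construct a tree of depth $k$ whose nodes are pairs $(y,A)$, starting from $(x,\emptyset)$. A node of depth $e$ will satisfy
$$\#A=e,\qquad |y-x|\le e2^{-j},\qquad P(y)\le P(x).$$

Suppose $e<k$. For $t=w,2w,\dots,2^mw$, let $y^t$ be the least point of $B(y,t)$ in the $A$-slice through $y$. Then $P(y^t)\le P(y)$. Since $y^t$ is not an $A$-pit, we must have $|y^t-y|=t$. Hence $|y^t_i-y_i|=t$ for some $i\notin A$.

One index $i$ works for at least $2^m/d$ values of $t$. We take the corresponding pairs $(y^t,A\cup\{i\})$ as the children of $(y,A)$. Their $i$-th coordinates differ pairwise by at least $w$, and these coordinates do not change further down the tree.

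We obtain at least $(2^m/d)^k$ leaves at pairwise distance at least $w$. They lie in distinct cubes of $\mathcal Q_{j+m}$. $\square$

## 4. Jackson inequalities without overshoot

We first state the three approximation theorems. The first concerns uniform grids.

**Theorem 4.1.** *There are a constant $\kappa=\kappa(d,r)$ and nonlinear maps $M_j:L_{1,\mathrm{loc}}\to V_j$, $j\in\mathbb Z$, such that $M_jf$ is $\kappa2^{-j}$-admissible for $f$. For $1\le p<\infty$, $0<s\le r$, $0<q\le\infty$ and $f\in L_p$,*
$$\big\|(2^{js}\|f-M_jf\|_p)_{j\in\mathbb Z}\big\|_{\ell_q}\le C|f|_{B^s_q(L_p)}.$$
*In particular, $\|f-M_jf\|_p\le C2^{-jr}|f|_{W^r_p}$ for $f\in W^r_p(\mathbb R^d)$, in every dimension.*

In the next two theorems, the constant $\kappa$ in Definition 2.1 is fixed and sufficiently large. It does not depend on $f$ or $n$.

**Theorem 4.2.** *Assume (2.2), and let $f\in L_p$ be supported in $\Omega$. Then*
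$$\sigma_n^\circ(f,X(\phi))_p\le Cn^{-\alpha/d}\|f\|_{B^\alpha}.\tag{4.1}$$
*For $0<\gamma<\alpha$ and $0<q\le\infty$,*
$$\|f\|_p+\big\|(n^{\gamma/d-1/q}\sigma_n^\circ(f,X(\phi))_p)_{n\ge1}\big\|_{\ell_q}\le C\|f\|_{(L_p,B^\alpha)_{\gamma/\alpha,q}}.\tag{4.2}$$
*If $d=1$ or $\alpha<r-1$, the two sides of (4.2) are equivalent, and remain so when $\sigma_n^\circ$ is replaced by $\sigma_n$. In these cases the constrained and unconstrained approximation classes contain the same functions supported in $\Omega$.*

**Theorem 4.3.** *Assume (2.2). Let $\Psi\subset V_1$ be a finite set of compactly supported functions with integral zero, and let*
$$\mathcal U=\{f:\ \operatorname{supp}f\subset\Omega,\ 0\le f\le1,\ |f|_{B^\alpha_\tau(L_\tau)}\le1\}.$$

*(a) If $\Psi$ has finite reconstruction filters, $\tau<u<\infty$, and $f\in L_p$ is supported in $\Omega$, then*
$$\sigma_n^\circ(f,X^+(\Psi))_p\le Cn^{-\alpha/d}\big(\|f\|_p+|f|_{B^\alpha_\infty(L_u)}\big).$$

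*(b) If $\Psi$ has finite reconstruction filters, then for all sufficiently large $n$,*
$$\sup_{f\in\mathcal U}\sigma_n^\circ(f,X^+(\Psi))_p\asymp\Big(\frac{\log n}{n}\Big)^{\alpha/d}.$$

*(c) With no assumption on the filters, there are $c,\varepsilon_0,n_0>0$ with the following property. For $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$ there is $f\in\mathcal U$ such that every $S\in\Sigma_n(X^+(\Psi))$ with $S\ge-\varepsilon$ satisfies*
$$\|f-S\|_p\ge c\Big(\frac{\log\min\{n,1/\varepsilon\}}{n}\Big)^{\alpha/d}.$$
*Here $1/0=\infty$.*

The proofs proceed as follows. In Section 4.1 we construct a limiter that stays within the spline multiresolution, and deduce Theorem 4.1. In Section 4.2 we alternate the limiter with thresholding and prove Theorem 4.2. Section 4.3 rewrites the resulting approximants in the framelet system. Section 4.4 proves the lower bound.

**4.1. A limiter for smooth splines.** Put
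$$W_jf=\sum_{I\in\mathcal Q_j}c_I(P_I)\phi_I,\qquad F_j=\sum_{I\in\mathcal Q_j}\big(E(I)+G(I)\big)\chi_{I^*}.$$

Let $y\in Q\in\mathcal Q_j$. If $I\in\mathcal Q_j$ and $y\in\tilde I$, then $I\subset I^*\cap Q^*$, so $\|P_I-P_Q\|_{L_\infty(I)}\le C(E(I)+E(Q))$. By (2.1),
$$|W_jf(y)-P_Q(y)|\le C\sum_{I\in\mathcal Q_j:\ y\in\tilde I}E(I).$$
If $|x-y|\le2^{-j}$, all cubes in this sum, including $Q$, satisfy $x\in I^*$. Hence
$$\operatorname{dist}\big(W_jf(y),R_{(L+1)2^{-j}}(y)\big)\le CF_j(x),\qquad |x-y|\le2^{-j}.\tag{4.3}$$

Suppose $2^m\ge r$. Every $J\in\mathcal Q_{j+m}$ with $y\in\tilde J$ satisfies $J^*\subset Q^*$. Thus (2.1) and (2.6) give $|W_{j+m}f(y)-P_Q(y)|\le C_mE(Q)$. Also $W_jf\to f$ at Lebesgue points, by (2.5). It follows that
$$|W_{j+m}f-W_jf|\le C_mF_j,\qquad |f-W_jf|\le C_m\sum_{i\ge0}F_{j+im}\quad\text{a.e.}\tag{4.4}$$

The next lemma replaces some coefficients of an admissible spline by accurate ones, and then restores admissibility on a finer grid.

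**Lemma 4.4.** *There is $m_0=m_0(d,r)$ such that the following holds for $m\ge m_0$. Let $h=2^{-j}$ and $\rho\ge(L+1)h$, and let $S\in V_j$ be $\rho$-admissible. For $\Lambda\subset\mathcal Q_j$ put*
$$S'=S+\sum_{I\in\Lambda}c_I(W_jf-S)\phi_I.$$
*Then there is a spline $S''=S'+\sum_{J\in\mathcal Q_{j+m}}t_J\phi_J$ such that:*

*(i) $S''$ is $(\rho+(r+2)h)$-admissible;*

*(ii) $t_J=0$ unless $\tilde J$ meets $\tilde I$ for some $I\in\Lambda$;*

*(iii) $|S''-W_jf|\le2\|S'-W_jf\|_\infty+CF_j$.*

*Proof.* We require $2^{m_0}\ge r$, so that $\tilde J$ has diameter at most $h$. Put $R_J=R_{\rho+(r+1)h}(x_J)$.

We first show that the interval $S'(\tilde J)$ is no longer than $R_J$. We may assume that $R_J$ is bounded. Fix $t\in R_J$. If $I\in\mathcal Q_j$ and $\tilde I$ meets $\tilde J$, then $I\subset B(x_J,(r+1)h)$. Thus $S$ takes values in $R_J$ on $I$, and $f$ takes values in $R_J$ almost everywhere on $I^*$.

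The coefficient $c_I(S')$ equals either $c_I(S)$ or $c_I(P_I)$. By (2.1) and (2.5), $|c_I(S')-t|\le C|R_J|$. For $y,z\in\tilde J$ we obtain
$$|S'(y)-S'(z)|=\Big|\sum_I(c_I(S')-t)(\phi_I(y)-\phi_I(z))\Big|\le C2^{-m}|R_J|.$$
This is at most $|R_J|$ if $m_0$ is large enough.

We can therefore define $t_J$ as the number of least modulus with $S'(\tilde J)+t_J\subset R_J$. It satisfies
$$|t_J|=\max_{y\in\tilde J}\operatorname{dist}(S'(y),R_J).\tag{4.5}$$
Since the $\phi_J$ form a partition of unity,
$$S''(x)=\sum_J\phi_J(x)\big(S'(x)+t_J\big).$$
This is a convex combination of points of $R_{\rho+(r+2)h}(x)$, which proves (i).

For $y\in\tilde J$ we have $R_\rho(y)\subset R_J$. So $t_J=0$ whenever $S'=S$ on $\tilde J$, which proves (ii). The same inclusion, together with (4.3) and (4.5), gives
$$|t_J|\le\|S'-W_jf\|_\infty+CF_j(x),\qquad x\in\tilde J.$$
This proves (iii). $\square$

*Proof of Theorem 4.1.* The spline
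$$S=\sum_{I\in\mathcal Q_j}(\operatorname{avg}_If)\phi_I\tag{4.6}$$
is $(L+1)2^{-j}$-admissible. Apply Lemma 4.4 with $m=m_0$ and $\Lambda=\mathcal Q_j$, and put $M_{j+m}f=S''$. Admissibility follows from (i). Here $S'=W_jf$, so (iii) and (4.4) give
$$\|f-M_{j+m}f\|_p\le C\sum_{i\ge0}\|E+G\|_{p,j+im}.$$
Since $s>0$, Theorem 3.1(a) and (2.7) imply
$$\big\|(2^{js}\|f-M_{j+m}f\|_p)_{j\ge0}\big\|_{\ell_q}\le C\big(|f|_{B^s_q(L_p)}+\|f\|_p\big).$$

The construction commutes with dyadic dilations. Applying this estimate to $f(2^n\cdot)$ extends the range to $j\ge-n$ and multiplies the term $\|f\|_p$ by $2^{-ns}$. We conclude by letting $n\to\infty$. $\square$

**4.2. Jackson inequality for the scaling system.** Let $1<p<\infty$, and let $f\in L_p$ be supported in $\Omega$. For cubes of nonnegative level put
$$a_I=|I|^{1/p}\big(E(I)+G(I)\big).$$
This vanishes unless $I^*$ meets $\Omega$, so at most $C2^{jd}$ terms of level $j$ are nonzero. Fix $m\ge m_0$ such that $2^{md/p}\ge4C_0$.

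We threshold the residual of the current approximant, as in Harten's encoding with error control [11]. This prevents the corrections made by the limiter from accumulating.

**Proposition 4.5.** *Let $j_0\ge0$ and $\eta\ge0$, and suppose that $\Gamma=\{I:a_I>\eta\}$ is finite. There is a $C2^{-j_0}$-admissible spline $S$ such that*
$$|f-S|\le C\sum_I\min(a_I,\eta)\,|I|^{-1/p}\chi_{2I^*}\quad\text{a.e.}\tag{4.7}$$
*It is a linear combination of the following B-splines, all supported in a cube that depends only on $d$ and $r$:*

- *at most $C2^{j_0d}$ B-splines of levels $j_0$ and $j_0+m$;*
- *for each $I\in\Gamma$ with $j(I)\ge j_0$, at most $C$ B-splines of levels $j(I)+m$ and $j(I)+2m$.*

*Proof.* We use the levels $\mathcal J=\{j_0,j_0+m,j_0+2m,\dots\}$. Put $\delta_{j_0}=0$ and $\delta_j=K_0\eta2^{jd/p}$ for $j>j_0$, where $K_0$ will be chosen below.

Start with the spline $S_{j_0}$ given by (4.6). At step $j\in\mathcal J$, apply Lemma 4.4 to $S_j$ with
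$$\Lambda_j=\{I\in\mathcal Q_j:|c_I(W_jf-S_j)|>\delta_j\},$$
and call the result $S_{j+m}$. The radius of admissibility increases by $(r+2)2^{-j}$ at this step. It therefore never exceeds $(L+2r+5)2^{-j_0}$.

Before limiting, we have $\|S_j'-W_jf\|_\infty\le\delta_j$. Hence
$$|S_{j+m}-W_jf|\le2\delta_j+CF_j.\tag{4.8}$$
By (2.1) and (4.4), for $J\in\mathcal Q_{j+m}$,
$$|c_J(W_{j+m}f-S_{j+m})|\le2C_0\delta_j+C\sup_JF_j.$$
The first term is at most $\delta_{j+m}/2$, by the choice of $m$. If $J$ meets no $I^*$ with $I\in\Gamma\cap\mathcal Q_j$, then $\sup_JF_j\le C\eta2^{jd/p}$. For large $K_0$ the second term is then also at most $\delta_{j+m}/2$.

Thus every $J\in\Lambda_{j+m}$ meets $I^*$ for some $I\in\Gamma\cap\mathcal Q_j$. By Lemma 4.4(ii), step $j+m$ adds at most $C$ B-splines for each such $I$, and they are supported in $2I^*$. The starting spline and step $j_0$ involve at most $C2^{j_0d}$ B-splines, all near $\Omega$. Since $\Gamma$ is finite, the sequence $S_j$ is eventually constant. Its final value $S$ has the stated form.

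To prove (4.7), fix a Lebesgue point $x$ of $f$. Consider the cubes $I\in\Gamma$ with $j(I)\in\mathcal J$ and $x\in2I^*$. Let $i$ be the least element of $\mathcal J$ that exceeds all their levels; if there are no such cubes, $i=j_0$. Steps $i+m,i+2m,\dots$ do not change the value at $x$. So $S(x)=S_{i+m}(x)$, and (4.4) and (4.8) give
$$|f(x)-S(x)|\le2\delta_i+C\sum_{j\in\mathcal J,\ j\ge i}F_j(x).$$
Every cube contributing to this sum has $a_I\le\eta$. If $i=j_0$, then $\delta_i=0$. Otherwise there is $I\in\Gamma\cap\mathcal Q_{i-m}$ with $x\in2I^*$, and $\delta_i\le C\eta|I|^{-1/p}$. This proves (4.7). $\square$

Suppose that $(a_I)$ tends to zero, and let $(a_n^*)$ be its decreasing rearrangement. Group the cubes into those of rank less than $N$ and those of rank in $[2^\nu N,2^{\nu+1}N)$, $\nu\ge0$. Then (2.4) and (4.7) give, for every integer $N\ge1$,
$$\|f-S\|_p\le C\eta N^{1/p}+C\sum_{\nu\ge0}(2^\nu N)^{1/p}a^*_{2^\nu N}.\tag{4.9}$$

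*Proof of Theorem 4.2.* Consider the sublinear map $f\mapsto(|I|^{1/p}\bar E(I))$ on $L_p(\mathbb R^d)$, restricted to the cubes for which $I^*$ meets $\Omega$. Only finitely many of these cubes have level zero. By (2.7), the map is bounded from $B^\alpha$ to $\ell_\tau$.

It is also bounded from $L_p$ to $\ell_{p,\infty}$. Indeed, for any $N$ cubes, Hölder's inequality and (2.4) give
$$\sum_I|I|^{1/p}\bar E(I)\le C\int|f|\sum_I|I|^{-1/p'}\chi_{I^*}\le CN^{1/p'}\|f\|_p.$$

Put $1/\tau_\gamma=\gamma/d+1/p$. Real interpolation and Theorem 3.1(b) show that, for $f$ supported in $\Omega$,
$$\|a\|_{\ell_\tau}\le C\|f\|_{B^\alpha},\qquad \|a\|_{\ell_{\tau_\gamma,q}}\le C\|f\|_{(L_p,B^\alpha)_{\gamma/\alpha,q}}.\tag{4.10}$$
We may assume that the relevant right-hand side is finite.

Apply Proposition 4.5 with $N=2^{j_0d}$ and $\eta=a_N^*$. Then $\#\Gamma<N$, so $S$ has at most $C_1N$ terms. If $C_1N\le n<2^dC_1N$ and $\kappa$ is large enough, $S$ is $\kappa n^{-1/d}$-admissible. By (4.9),
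$$\sigma_n^\circ(f,X(\phi))_p\le C\sum_{\nu\ge0}(2^\nu N)^{1/p}a^*_{2^\nu N}.\tag{4.11}$$
For $n<C_1$ we use $S=0$. It is admissible as soon as the radius is at least one, because $f$ vanishes outside $\Omega$.

The first estimate in (4.10) now gives (4.1). For (4.2), put $z_i=2^{i/\tau_\gamma}a^*_{2^i}$, so that $\|z\|_{\ell_q}\asymp\|a\|_{\ell_{\tau_\gamma,q}}$. After multiplication by $N^{\gamma/d}$, the sum in (4.11) becomes $\sum_\nu2^{-\nu\gamma/d}z_{\nu+j_0d}$. Its $\ell_q$ quasi-norm in $j_0$ is at most $C\|z\|_{\ell_q}$. This proves (4.2).

Finally, when (2.3) holds, the inverse theorem of [7, Chapter 7] gives
$$\|f\|_{(L_p,B^\alpha)_{\gamma/\alpha,q}}\le C\|f\|_p+C\big\|(n^{\gamma/d-1/q}\sigma_n(f,X(\phi))_p)\big\|_{\ell_q}.$$
Since $\sigma_n\le\sigma_n^\circ$, the equivalences follow. $\square$

**4.3. Jackson inequalities for the framelet system.** Suppose that $\Psi$ has finite reconstruction filters. We apply the reconstruction identities repeatedly to a B-spline of level $j\ge j_0$, as in tree approximation [3]. The terms produced at level $i$ lie within distance $C2^{-i}$ of its support, so their number is bounded. The B-spline is therefore a combination of at most $C(j-j_0)$ framelets and of nearby B-splines of level $j_0$.

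All B-splines of level $j_0$ in a fixed bounded cube lie in the span of $C2^{j_0d}$ elements of $X^+(\Psi)$. Hence the spline of Proposition 4.5 is exactly a combination of at most
$$C2^{j_0d}+C\sum_{I\in\Gamma,\ j(I)\ge j_0}(j(I)-j_0+1)\tag{4.12}$$
elements of $X^+(\Psi)$.

*Proof of Theorem 4.3(a).* Normalize so that $\|f\|_p+|f|_{B^\alpha_\infty(L_u)}\le1$. Since $u>\tau$ and $p>1$, estimate (2.7) applies. Together with Theorem 3.1(a) it gives
$$\sum_{I\in\mathcal Q_j}a_I^u\le C2^{-j\beta},\qquad \beta=d(u/\tau-1)>0.$$
Take $N=2^{j_0d}$ and $\eta=N^{-1/\tau}$. Then
$$\#(\Gamma\cap\mathcal Q_j)\le C\min\{2^{jd},\,N2^{-(j-j_0)\beta}\}.$$
So both $\#\Gamma$ and (4.12) are at most $CN$. As this holds for every $j_0$, and the $a_I$ are bounded, we have $a_n^*\le Cn^{-1/\tau}$.

By (4.9), $\|f-S\|_p\le CN^{-\alpha/d}$. We choose $N\asymp n$, and use $S=0$ for small $n$, as before. $\square$

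*Proof of the upper bound in Theorem 4.3(b).* For $f\in\mathcal U$, (4.10) gives $a_n^*\le C_2n^{-1/\tau}$. Take $\eta=C_2N^{-1/\tau}$, so that $\#\Gamma<N$.

Since $0\le f\le1$, we have $a_I\le C|I|^{1/p}$. Thus every cube of $\Gamma$ has level at most $C\log(2N)$. The count (4.12) is at most $C(2^{j_0d}+N\log(2N))$, and (4.9) bounds the error by $CN^{-\alpha/d}$.

Choose $2^{j_0d}\asymp n$ and $N\asymp n/\log n$, with constants small enough that the count is at most $n$. The radius of admissibility is then $O(n^{-1/d})$, as required. $\square$

**4.4. The price of a vanishing moment.** A nonnegative combination of framelets can have a tall, narrow peak only if it has many terms. The following Harnack-type inequality makes this precise.

**Lemma 4.6.** *Let $S$ be a finite combination of elements of $X^+(\Psi)$ with $S+\varepsilon\ge0$. Fix $x$, and put $B_j=B(x,2^{-j})$ and $H_j=\operatorname{avg}_{B_j}(S+\varepsilon)$. Let $l\ge0$, and let $t$ be the number of terms $\psi(2^i\cdot-k)$ of $S$ with $i\ge l$ whose support meets $B_l$. Then*
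$$H_j\le C^{t+1}H_l,\qquad j\ge l.$$

*Proof.* Choose $K>1$ so that the support of every $\psi\in\Psi$ has diameter at most $K-1$. For each of the $t$ terms $g$, put $\varrho(g)=\max\{|y-x|:y\in\operatorname{supp}g\}$.

Call the step from $j$ to $j+1$ **marked** if some $\varrho(g)$ lies in $(2^{-j-1},K2^{-j}]$. At most $Ct$ steps are marked, and the others form at most $Ct+1$ runs. Nonnegativity gives $H_{j+1}\le2^dH_j$ at every step. It therefore suffices to prove $H_{j_2}\le CH_{j_1}$ when $j_2\ge j_1+3$, $j_1\ge l$, and all steps from $j_1$ to $j_2$ are unmarked.

In this situation each of the $t$ terms is either supported in $B_{j_2}$ or has $\varrho(g)>K2^{-j_1}$. A term of the second kind that meets $B_{j_1}$ has support of diameter greater than $(K-1)2^{-j_1}$. Its level is less than $j_1$, so it belongs to $V_{j_1}$. The same is true of the framelets of level less than $l$, the shifts of $\phi$, and the constant $\varepsilon$.

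Consequently $S+\varepsilon=v+w$ on $B_{j_1}$, where $v\in V_{j_1}$, $w$ is supported in $B_{j_2}$, and $\int w=0$. It follows that
$$H_{j_2}=\operatorname{avg}_{B_{j_2}}v\le\|v\|_{L_\infty(B_{j_2})}.$$

Let $I\in\mathcal Q_{j_1+1}$ meet $B_{j_2}$. Then $I\subset B_{j_1}$ and $|I\setminus B_{j_2}|\ge|I|/2$. On $I$, the function $v$ is a polynomial of bounded degree. On $I\setminus B_{j_2}$ it equals $S+\varepsilon\ge0$. The Remez inequality gives
$$\|v\|_{L_\infty(I)}\le\frac C{|I|}\int_{I\setminus B_{j_2}}|v|\le CH_{j_1},$$
which completes the proof. $\square$

*Proof of Theorem 4.3(c).* Fix a smooth function $0\le\zeta\le1$ that equals one on $B(0,1)$ and is supported in $B(0,2)$. For a large integer $l$ put
$$N=2^{ld},\qquad j=\lceil lp/\tau\rceil\ge l+2,\qquad v=2^{-jd},$$
and define
$$g=\sum_{Q\in\mathcal Q_l,\ Q\subset\Omega}\zeta\big(2^j(\cdot-x_Q)\big).$$
Each bump is supported in the closure of its cube $Q$, and $(Nv)^{1/p}\asymp N^{-\alpha/d}$.

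The $r$-th differences of $g$ with step at most $h$ are bounded by $C\min(1,2^jh)^r$, and each is supported on a set of measure at most $CNv$. Since $\alpha<r$,
$$|g|_{B^\alpha_\tau(L_\tau)}^\tau\le CNv2^{j\alpha\tau}=CNv^{\tau/p}\le C.$$
Thus $f=bg\in\mathcal U$ for a constant $0<b\le1$ independent of $l$.

Suppose that $S\in\Sigma_n(X^+(\Psi))$ satisfies $S\ge-\varepsilon/b$ and
$$\|g-S\|_p\le\tfrac14(Nv)^{1/p}.\tag{4.13}$$
At least half of the $N$ cubes $Q$ then have $\|g-S\|_{L_p(Q)}\le\frac12v^{1/p}$. Fix such a cube. Use the notation of Lemma 4.6 with $x=x_Q$, and with $\varepsilon/b$ in place of $\varepsilon$. Since $g=1$ on $B_j$ and $B_{l+1}=\bar Q$, Hölder's inequality gives
$$H_j\ge\tfrac12,\qquad H_{l+1}\le\varepsilon/b+C(Nv)^{1/p}\le C(\varepsilon+N^{-\alpha/d}).$$

By Lemma 4.6, at least $c\log\min(N,1/\varepsilon)$ terms of level at least $l+1$ meet $\bar Q$, provided $N$ is large and $\varepsilon$ is small. Each such term meets a bounded number of the cubes $\bar Q$. Hence (4.13) implies
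$$n\ge c_1N\log\min(N,1/\varepsilon),\tag{4.14}$$
where we may take $c_1\le1$.

Now put $\lambda=\log\min(n,1/\varepsilon)$, and let $N$ be the least power of $2^d$ greater than $2n/(c_1\lambda)$. For large $n$ we have $N\ge\sqrt n$, so $\log\min(N,1/\varepsilon)\ge\lambda/2$. Then (4.14) fails, and so does (4.13). Multiplying by $b$, we find that every $n$-term approximant of $f$ that is bounded below by $-\varepsilon$ has error at least
$$cN^{-\alpha/d}\ge c'(\lambda/n)^{\alpha/d}.$$
This proves (c).

Admissible approximants of functions in $\mathcal U$ are nonnegative. The case $\varepsilon=0$ therefore gives the lower bound in (b). $\square$

## 5. Additional results and some open questions

**5.1. Derivatives.** Let $1\le p<\infty$, and let $f\in L_p$ have finite seminorm in $B^s_\infty(L_p)$, $0<s\le r$. For every integer $0\le l<s$,
$$|f-M_jf|_{W^l_p}\le C2^{-j(s-l)}|f|_{B^s_\infty(L_p)}.$$
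To see this, write $f-M_jf=\sum_{i\ge j}(M_{i+1}f-M_if)$. Apply Theorem 4.1 and the inverse estimate $|S|_{W^l_p}\le C2^{il}\|S\|_p$, valid for $S\in V_{i+1}$ and $l\le r-1$. Thus the maximum principle is also compatible with the optimal rates in Sobolev norms.

**5.2. Allowing a small overshoot.** Suppose that a method produces $S_n(f)\in\Sigma_n(X^+(\Psi))$ with $\|f-S_n(f)\|_p\le An^{-\alpha/d}$ for all $f\in\mathcal U$. Such methods exist, for example, for twice oversampled univariate framelets from the Unitary Extension Principle [9, Proposition 4.10].

Choose $0<\varepsilon\le\varepsilon_0$ with $c(\log(1/\varepsilon))^{\alpha/d}>A$. Theorem 4.3(c) shows that for every large $n$, some nonnegative $f\in\mathcal U$ has $\inf S_n(f)<-\varepsilon$. Thus any such method has a worst-case undershoot that does not tend to zero.

The lower bound in Theorem 4.3(c) is attained for $\varepsilon\le1/n$, by part (b). We do not know whether it is attained for all larger $\varepsilon\le\varepsilon_0$.

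**5.3. Stronger shape constraints.** Admissibility excludes overshoot, but it permits oscillation inside the local range of $f$. We have not determined the cost of also forbidding new local extrema, or of forbidding an increase in total variation.

## 6. Conclusion and applications

We have shown that, for splines of any order, a local maximum principle is compatible with the optimal $L_p$ rates on Besov classes, without any assumption of continuity or boundedness. This holds on uniform grids for $1\le p<\infty$, and for $n$-term B-spline approximation of compactly supported functions for $1<p<\infty$.

**6.1. The algorithm.** The approximants of Proposition 4.5 are explicit. One starts from the spline of local averages and then repeats two operations from coarse to fine scales:

1. Replace each coefficient that differs from the corresponding coefficient of $W_jf$ by more than the threshold.
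2. On a finer grid, add the smallest shifts $t_J$ that bring the spline back into the local range of $f$.

The pits and the chains of successors occur only in the analysis. Given the threshold and the starting level, the procedure does not use the smoothness of $f$.

**6.2. Application to compression.** Gribonval and Nielsen [9] expected that fewer vanishing moments would help against Gibbs-type artifacts. In terms of worst-case rates, Theorems 4.2 and 4.3 locate the gain between no vanishing moments and one. The scaling system avoids overshoot at the optimal rate, even on the critical line. Spline wavelets and framelets with finite reconstruction filters do so above the line, but need a logarithmic factor more terms for bounded functions on it. The order of that factor is the same for one vanishing moment as for many.
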